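# Computing the Integer Points of a Polyhedron in Fixed Dimension with an Optimal Number of Exact Loop Nests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix $d\ge 2$, and let $\mathbf{Ax}\le\mathbf b$ be a system of $m$ inequalities in $d$ unknowns, with integer coefficients of absolute value at most $L$. We show that its integer solutions can be partitioned, in polynomial time, into $O(m^{\lfloor d/2\rfloor}(\log L)^{d-1})$ *exact loop nests*. Such a nest consists of $d$ nested for-loops followed by an injective affine map. Each loop bound is a single integer affine function of the outer counters, or infinite, and no loop is ever empty. In the language of the Omega Test, every dark shadow equals the real shadow. The number of nests is optimal in the worst case, up to a factor depending on $d$, once $L$ exceeds a fixed power of $m$. We also treat $\mathbf b$ as a parameter. From $\mathbf A$ alone we compute a single list of $m^{O(1)}(\log L)^{d-1}$ guarded nests that works for every $\mathbf b$. All its integer divisions take place before any loop is entered.

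## 1 Introduction

A nest of for-loops is the most explicit description of the integer points of a polyhedron, and it is the one a compiler has to produce [1]. The best case occurs when each bound is one integer affine function of the outer counters and no loop is empty. The points can then be listed without search or division, and counted by summing polynomials [19]. Projections are exact, so the Omega Test of W. Pugh [18] needs no case distinction.

R.-J. Jing and M. Moreno Maza [15] turned the Omega Test into an algorithm that partitions the integer points of any polyhedron into systems solvable by back-substitution. Their motivations were quantifier elimination, parametric programming and complexity estimates. Under a hypothesis on the shadows, their running time in fixed dimension is polynomial in $m$ and $L$. This bound is exponential in the bit size $\log L$. Moreover, the loop bounds of their systems still involve floors, minima and maxima.

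Several descriptions of size polynomial in $\log L$ are known in fixed dimension. A. Barvinok's generating functions [4], and the recent ones of G. Xin and Z. Zhang [20], are signed sums in which points outside the polyhedron cancel. Covers by parallelepipeds [11, 2] overlap. On the other hand, disjoint semilinear decompositions [7] have size polynomial in $L$. It is therefore natural to ask how many loop nests of the best kind are needed to *partition* the integer points. We determine this number up to a factor depending on $d$.

Consider, as an example, the triangle

$$99x\le 100y,\qquad 1000y\le 999x,\qquad x\le N .$$

Whichever variable is eliminated, the grey shadow step of the Omega Test examines at least 99 equations. After the substitution $(x,y)=(t_1+t_2,\,t_2)$, two nests suffice:

$$\begin{cases}0\le t_1\le\lfloor N/1000\rfloor\\ 99t_1\le t_2\le 999t_1\end{cases}\qquad\text{and}\qquad\begin{cases}\lfloor N/1000\rfloor+1\le t_1\le\lfloor N/100\rfloor\\ 99t_1\le t_2\le N-t_1 .\end{cases}$$

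Each is used when its outer range is not empty. Only the parameter $N$ is divided.

In general no single substitution works. Following an idea of A. Hayes and D. Larman [14], developed in [8], we cut the polyhedron into regions on which the ratios of the relevant slacks are nearly constant. Each region has its own reduced lattice basis. We tilt its walls slightly, so that variable elimination in that basis produces only small denominators.

The difficulty is that tilted regions overlap. Making them disjoint mixes walls built for different bases, and this can bring back large denominators. We therefore take the wall normals from auxiliary lattices, chosen so that those of neighbouring regions are commensurable with small index. These lattices are defined by congruences modulo powers of primes that vary with the region, and whose moments are bounded.

For every fixed $d\ge2$, our results are the following.

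1. The integer points of $\mathbf{Ax}\le\mathbf b$ can be partitioned into $O(m^{\lfloor d/2\rfloor}(\log L)^{d-1})$ exact loop nests in $m^{O(1)}(\log L)^{d+2}$ bit operations (Theorem 2). The polyhedron need not be bounded or full-dimensional.
2. This number is optimal when $m>d$ and $L$ exceeds a fixed power of $m$, even if the nests may overlap (Theorem 3). The lower bound rests on known constructions of integer hulls with many vertices.
3. A single list of $m^{O(1)}(\log L)^{d-1}$ guarded nests serves all right-hand sides (Theorem 1). Here $L$ bounds only the entries of $\mathbf A$.

We do not optimize the constants, and our bound on them is at least doubly exponential in $d$. The nests may run through proper sublattices, and they do not visit the points in lexicographic order.

## 2 Polyhedral Sets, Lattices and Loop Nests

Throughout, $d\ge2$ is fixed and $L\ge2$. The symbols $O$, $\Omega$ and $\lesssim$ hide positive constants depending only on $d$. We write $X\asymp Y$ when $X\lesssim Y\lesssim X$.

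**Definition 1.** A *loop nest* is a system

$$\mathbf x=\mathbf{Pt}+\mathbf q,\qquad l_j(t_1,\dots,t_{j-1})\le t_j\le u_j(t_1,\dots,t_{j-1})\quad(1\le j\le d).$$

Here $\mathbf P\in\mathbb Z^{d\times d}$ is non-singular, $\mathbf q\in\mathbb Z^d$, and $l_j,u_j$ are affine functions with integer coefficients. We allow $l_j=-\infty$ and $u_j=+\infty$. The *points* of the nest are the vectors $\mathbf x$ given by the integer solutions $\mathbf t$. The nest is *exact* if, for each $j$, we have $l_j\le u_j$ at every integer solution of the first $j-1$ pairs of inequalities.

An exact nest has the consistency and extensibility properties of [15], with the variables numbered in reverse. When it is bounded, its $\mathbf t$-domain is a *Nakajima polytope*; see [13].

**Definition 2.** A *floor term* is an expression built from $b_1,\dots,b_m$ and integers by addition, multiplication by integers, and operations $\theta\mapsto\lfloor\theta/k\rfloor$ with $k$ a positive integer. A *guard* is a Boolean combination of inequalities between floor terms.

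A *guarded nest* is a guard together with a nest in which the constant terms of the $l_j,u_j$ are floor terms. All its other data are independent of $\mathbf b$, and it must be exact whenever the guard holds. A list of guarded nests *decomposes* a family of sets $S_{\mathbf b}$ if, for every $\mathbf b\in\mathbb Z^m$, the nests whose guards hold partition $S_{\mathbf b}$.

We use two standard facts.

**Reduced bases.** Let $\|\cdot\|$ be a Euclidean norm on $\mathbb R^d$ whose Gram matrix is rational of bit size $\beta$. Let $\lambda_1,\dots,\lambda_d$ be the successive minima of $\mathbb Z^d$. In $O(\beta^3)$ bit operations, the LLL algorithm [17], followed by sorting, gives a basis $\varphi_1,\dots,\varphi_d$ of $\mathbb Z^d$ whose norms $N_1\le\dots\le N_d$ satisfy

$$\lambda_j\le N_j\le 2^d\lambda_j,\qquad \Big\|\sum_i x_i\varphi_i\Big\|\gtrsim |x_j|N_j\quad(\mathbf x\in\mathbb R^d).\tag{1}$$

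We put $U_j=\operatorname{span}(\varphi_1,\dots,\varphi_j)$. By (1), an integer vector outside $U_j$ has norm $\gtrsim N_{j+1}$.

**Triangulations.** A polytope of dimension at most $d$ with $m$ facets has $O(m^{\lfloor d/2\rfloor})$ complete flags of faces. This is the upper bound theorem for flags [5], applied to the polar. A pulling triangulation has no more maximal simplices than there are complete flags. Hence a pointed cone in $\mathbb R^{d+1}$ with $m$ facets has a triangulation by its extreme rays with $O(m^{\lfloor d/2\rfloor})$ cones. It can be computed in $m^{O(1)}$ arithmetic operations.

## 3 Integer Solutions of Systems with Small Coefficients

A *chain* is a sequence $\mu=(\mu_1,\dots,\mu_k)$ of positive integers in which $\mu_{j+1}$ divides $\mu_j$. The next proposition uses elimination by residue classes, as in [9, 19]. What matters for us is that the number of nests does not depend on the chain.

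**Proposition 1.** *Let $k\le d$, let $\mu$ be a chain of length $k$, and let $Y=\mathbf y^\circ+\operatorname{diag}(\mu)\mathbb Z^k$ with $\mathbf y^\circ\in\mathbb Z^k$. Let $\Phi$ be a Boolean formula of size $\nu$ in inequalities $\mathbf c\cdot\mathbf y\le\theta$, where $\theta$ is a floor term and $\mathbf c\in\mathbb Z^k$ has entries bounded by $H\ge2$. One can compute $O(\nu^{2k})H^{O(1)}$ guarded nests, with $k$ loops each, that decompose $\{\mathbf y\in Y:\Phi\}$. Their affine maps send $\mathbb Z^k$ into $Y$, and their guards have $O(\nu)$ inequalities.*

*Proof.* For $k=0$, take one nest with guard $\Phi$. Otherwise write $\mathbf y=(\mathbf y',y_k)$. Over the integers, every inequality involving $y_k$, or else its negation, has the form

$$y_k\ge\xi_i,\qquad \xi_i=(\alpha_i\cdot\mathbf y'+\theta_i)/a_i,\qquad 1\le a_i\le H.$$

Add two further thresholds $-\infty$ and $+\infty$, with $a_i=1$. Given $\mathbf y'$ and $\mathbf b$, order the thresholds by value, breaking ties by index. A comparison in this order is an inequality in $\mathbf y'$ with coefficients bounded by $2H^2$.

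For each $\mathbf y$ there is exactly one pair $(i,j)$ of consecutive thresholds with $\xi_i\le y_k<\xi_j$. Then $y_k\ge\xi_h$ holds precisely when $h$ does not come after $i$. Make these replacements in $\Phi$, and add the condition that $j$ immediately follows $i$. This gives a formula $\Phi_{ij}(\mathbf y')$ of size $O(\nu)$.

For each pair $(i,j)$, split the range of $\mathbf y'$ into $(a_ia_j)^{k-1}$ cosets

$$\mathbf z+a_ia_j\operatorname{diag}(\mu_1,\dots,\mu_{k-1})\mathbb Z^{k-1},$$

and write $y_k=y_k^\circ+\mu_kt_k$. On such a coset define, for $h\in\{i,j\}$,

$$\hat\xi_h=\frac{\alpha_h\cdot(\mathbf y'-\mathbf z)}{a_h\mu_k}+\left\lceil\frac{\alpha_h\cdot\mathbf z+\theta_h-a_hy_k^\circ}{a_h\mu_k}\right\rceil ,$$

with $\hat\xi_h=\xi_h$ for an infinite threshold. The first summand is an integer, because $\mu$ is a chain. Thus $\xi_i\le y_k<\xi_j$ is equivalent to $\hat\xi_i\le t_k\le\hat\xi_j-1$.

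This range is non-empty exactly when $\hat\xi_i<\hat\xi_j$. If both are finite, multiplying by $a_ia_j\mu_k$ turns this condition into an inequality in $\mathbf y'$ with coefficients bounded by $2H^2$. Apply induction to its conjunction with $\Phi_{ij}$, on the coset. The coset is again defined by a chain.

Each resulting affine map sends $\mathbb Z^{k-1}$ into the coset. So $\hat\xi_i$ and $\hat\xi_j$ become affine functions of $t_1,\dots,t_{k-1}$, with integer linear parts and floor terms as constants. Appending the loop on $t_k$ gives a guarded nest.

The step makes at most $(\nu+2)^2H^{2k}$ recursive calls, with parameters $O(\nu)$ and $2H^2$. The bound follows. □

We call this procedure Eliminate. Each floor term that it outputs is obtained from $O(1)$ input terms by $O(1)$ operations.

## 4 Integer Solutions of Arbitrary Systems

We now reduce an arbitrary system to few instances of Proposition 1. Sect. 4.1 covers the space of slacks by regions, each carrying a norm. Sect. 4.2 attaches a lattice to each norm. Sect. 4.3 moves the wall normals of each region into its lattice, and Sect. 4.4 assembles the algorithm.

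**Notation 1.** The matrix $\mathbf A\in\mathbb Z^{m\times d}$ has rank $d$, non-zero rows $\mathbf a_1,\dots,\mathbf a_m$, and entries bounded by $L$. We put $\mathbf s=\mathbf b+\mathbf 1-\mathbf{Ax}$, so that an integer point satisfies $\mathbf{Ax}\le\mathbf b$ exactly when all $s_i$ are positive. Until Sect. 4.4, we treat $\mathbf s$ as a free variable in $\mathbb R^m$. The *normal* of a linear form $F=\sum_i f_is_i$ is $\partial F=\sum_i f_i\mathbf a_i$. Finally, let $n=\lceil d\log_2(4dL)\rceil$ and $\kappa=d\,2^d$.

### 4.1 The Charts Procedure

Let $B=(i_1,\dots,i_d)$ be a sequence of indices of linearly independent rows. Put $V_j=\operatorname{span}(\mathbf a_{i_1},\dots,\mathbf a_{i_j})$, and let $\mathbf e_1,\dots,\mathbf e_d$ be the orthonormal basis given by the Gram–Schmidt process. A non-zero integer Gram determinant is at least $1$, so

$$\operatorname{dist}(\varphi,V_j)\ge(dL)^{1-d}\qquad\text{for all }\varphi\in\mathbb Z^d\setminus V_j.\tag{2}$$

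Let $j(i)$ be the least $j$ with $\mathbf a_i\in V_j$. For $j\le j(i)$, let $h_{ij}$ be $\operatorname{dist}(\mathbf a_i,V_{j-1})$ rounded up to a power of two. Negative exponents are allowed in such roundings. For $g\in\{0,\dots,n\}^{d-1}$ define

$$\omega_j=2^{g_1+\dots+g_{j-1}},\qquad \sigma_j=\frac{s_{i_j}}{h_{i_jj}},\qquad \tau_j=\frac{\sigma_j}{\omega_j},\qquad \|\varphi\|^2=\sum_j\omega_j^2(\varphi\cdot\mathbf e_j)^2 .$$

This norm has a rational Gram matrix of bit size $O(\log L)$. Let $\eta_i$ be $\|\mathbf a_i\|$ rounded down to a power of two. We call $j$ a *break* if $j=d$ or $g_j=n$.

**Definition 3.** The pair $(B,g)$ is a *chart* if $\|\partial\tau_j\|\le\kappa$ for all $j$. Its *conditions* are the following inequalities, each read as $F\le G$:

$$\tau_j\le\tau_{j+1}\ \ (j<d),\qquad \tau_{j+1}\le2\tau_j\ \ (j\text{ not a break}),\qquad \eta_i\tau_{j(i)}\le\kappa s_i\ \ (1\le i\le m).\tag{3}$$

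Its *core* is the set of $\mathbf s>0$ satisfying all of them. Its *halo* is the set of $\mathbf s>0$ satisfying $F<4G$ for all of them.

The procedure Charts lists all charts. There are at most $m^d(n+1)^{d-1}$. Every core is non-empty: take $\tau_1=\dots=\tau_d=1$ and the remaining $s_i$ large.

**Lemma 1.** *Every $\mathbf s>0$ lies in the core of some chart.*

*Proof.* Choose $B$ greedily, with $i_j$ maximizing $h_{ij}/s_i$ among the rows outside $V_{j-1}$. Then $h_{ij}\sigma_j\le s_i$ for $j\le j(i)$. Taking $i=i_{j+1}$ and using $h_{i,j+1}\le h_{ij}$ gives $\sigma_j\le\sigma_{j+1}$. Put $g_j=\min(n,\lfloor\log_2(\sigma_{j+1}/\sigma_j)\rfloor)$. The first two families in (3) hold.

Fix $i$, put $k=j(i)$, and consider the numbers $|\mathbf a_i\cdot\mathbf e_j|\,\omega_j\tau_k$ for $j\le k$. If none of $j,\dots,k-1$ is a break, this number is at most $2^dh_{ij}\sigma_j\le2^ds_i$. Otherwise $\omega_j\le2^{-n}\omega_k$, while $|\mathbf a_i\cdot\mathbf e_j|\le dL\le2^n|\mathbf a_i\cdot\mathbf e_k|$ by (2). The number is then at most the one for $j=k$.

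Summing gives $\|\mathbf a_i\|\tau_k\le\kappa s_i$. This proves the third family. For $i=i_k$ it also gives $\|\partial\tau_k\|\le\kappa$, so $(B,g)$ is a chart. □

*Remark 1.* Consider a norm $|\varphi|=(\sum_j r_j^2(\varphi\cdot\mathbf e_j)^2)^{1/2}$ with $r_j>0$. Suppose that $v_j\in V_j$ satisfy $|v_j|\lesssim1$ and $r_j|v_j\cdot\mathbf e_j|\ge1/2$. Then the coordinates of any $\varphi$ in the basis $(v_j)$ are $O(|\varphi|)$. Indeed, in an orthonormal basis for this norm, the $v_j$ form a bounded triangular matrix whose diagonal is bounded away from zero. This applies to $v_j=\partial\tau_j$ and the norm of the chart.

**Lemma 2.** *If the halos of two charts $(B,g)$ and $(B',g')$ meet, then $\|\cdot\|\asymp\|\cdot\|'$ and $|g_j-g'_j|\lesssim1$ for all $j$.*

*Proof.* Evaluate all linear forms at a common point $\mathbf s$. Put $|\varphi|^2=\sum_j\sigma_j^2(\varphi\cdot\mathbf e_j)^2$, and define $|\varphi|'$ likewise. In the halo we have $\tau_j\lesssim\tau_k$ for $j\le k$. Hence

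$$|\mathbf a_i|\lesssim\tau_{j(i)}\|\mathbf a_i\|\lesssim s_i,$$

and similarly $|\mathbf a_i|'\lesssim s_i$. Apply Remark 1 to the norm $|\cdot|'$ and the vectors $\mathbf a_i/s_i$, for $i$ in $B'$. It gives $|\varphi|\lesssim|\varphi|'$. By symmetry, $|\cdot|\asymp|\cdot|'$.

The eigenvalues of these two quadratic forms are the $\sigma_j^2$ and the $\sigma_j'^2$. Both sequences are increasing up to constant factors, so the min-max principle gives $\sigma_j\asymp\sigma'_j$. In the halo, $2^{g_j}\asymp\min(2^n,\sigma_{j+1}/\sigma_j)$. Therefore $|g_j-g_j'|\lesssim1$ and $\omega_j\asymp\omega_j'$.

We next check that $\omega_j|\mathbf e'_k\cdot\mathbf e_j|\lesssim\omega_k$ for all $j,k$. This is clear for $j\le k$. For $j>k$, divide

$$\sigma_j|\mathbf e'_k\cdot\mathbf e_j|\le|\mathbf e'_k|\asymp\sigma'_k\asymp\sigma_k$$

by $\tau_j\gtrsim\tau_k$. It follows that $\|\mathbf e'_k\|\lesssim\omega'_k=\|\mathbf e'_k\|'$. The $\mathbf e'_k$ are orthogonal for $\|\cdot\|'$, so $\|\cdot\|\lesssim\|\cdot\|'$. The reverse inequality follows by symmetry. □

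Fix the constants in Lemma 2, and call two charts *neighbours* if they satisfy its conclusion. This relation is symmetric, and each chart has $O(m^d)$ neighbours, including itself.

### 4.2 The Frames Procedure

For each norm we want a sublattice of $\mathbb Z^d$ with a basis $\mu_1\psi_1,\dots,\mu_d\psi_d$ of vectors of comparable lengths, where $\mu$ is a chain and $\psi$ is a basis of $\mathbb Z^d$. Rescaling a reduced basis achieves this. However, two equivalent norms may then receive lattices whose intersection has a huge index. We prevent this by making all the lattices diagonal in one common basis.

The next lemma chooses that basis. It uses a Wronskian to obtain transversality, a classical device; compare [12].

**Lemma 3.** *Let $\mathcal U$ be a finite multiset of non-zero proper rational subspaces of $\mathbb R^d$. One can compute a basis $w_1,\dots,w_d$ of $\mathbb Z^d$, and a prime $p(U)$ for each subspace $U$ occurring in $\mathcal U$, with the following properties.*

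1. *If $\dim U=j$, the determinant of the first $j$ $w$-coordinates of a basis of $U\cap\mathbb Z^d$ is not divisible by $p(U)$.*
2. *For every $k\geq 1$, the average of $p(U)^k$ over $\mathcal U$ is bounded in terms of $d$ and $k$.*

*Proof.* Identify $\mathbb Z^d$ with the integer polynomials in $X$ of degree less than $d$. We take $w_i=(X-\zeta)^{i-1}$ for an integer $\zeta$, so that $w$-coordinates are Taylor coefficients at $\zeta$. The determinant in (1) is then $D_U(\zeta)$, where $D_U$ is an integer polynomial of degree less than $d^2$. It is determined by $U$ up to sign.

Let $p>2d^2$ be prime. A basis of $U\cap\mathbb Z^d$ extends to a basis of $\mathbb Z^d$, so it remains independent modulo $p$. Replace it over $\mathbb F_p$ by monic polynomials of degrees $n_1<\dots<n_j<d$. This multiplies $D_U$ by a non-zero scalar. Its coefficient of degree $\sum_i n_i-\binom j2$ becomes

$$\det\left(\binom{n_i}{h}\right)_{1\le i\le j,\ 0\le h<j}=\frac{\prod_{i<i'}(n_{i'}-n_i)}{\prod_{h<j}h!},$$

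which is non-zero modulo $p$. So $D_U$ vanishes at fewer than half of the residues modulo $p$.

Let $p_1<p_2<\cdots$ be the primes above $2d^2$. At step $i$, choose a residue $\zeta_i$ modulo $p_i$ at which $D_U$ is non-zero for at least half of the members of $\mathcal U$ not yet treated. Such a residue exists by averaging. Put $p(U)=p_i$ for all untreated $U$ with $D_U(\zeta_i)\ne0$.

After at most $1+\log_2|\mathcal U|$ steps, every member is treated. Obtain $\zeta$ by Chinese remaindering. Since $p_i=O(i^2)$, the average in (2) is at most the convergent sum $\sum_i2^{1-i}p_i^k$. □

The procedure Frames computes a reduced basis for every chart. It applies Lemma 3 to the multiset of all the resulting subspaces $U_1,\dots,U_{d-1}$, and then performs the construction below. For a chart $c$, let $p_c$ be the largest of its primes $p(U_j)$, and let $\rho_c=N_d$.

**Proposition 2.** *For each chart $c$ one can compute a chain $\mu$ and a basis $\psi_1,\dots,\psi_d$ of $\mathbb Z^d$, with $\operatorname{span}(\psi_1,\dots,\psi_j)=U_j$, such that the lattice $M_c$ with basis $(\mu_j\psi_j)$ has the following properties.*

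1. *We have $\|\mu_j\psi_j\|\lesssim p_c^d\rho_c$. The coordinates of any $\varphi\in\mathbb R^d$ in this basis are $O(\|\varphi\|/\rho_c)$.*
2. *For every neighbour $c'$ of $c$, there is a positive integer $\gamma\lesssim p_c^d$ with $\gamma M_{c'}\subseteq M_c$.*

*Proof.* For $j<d$, let $r_j$ be the least power of $p(U_j)$ that is at least $N_{j+1}/N_j$. Put

$$\mu_j=r_j\cdots r_{d-1},\qquad \mu_d=1,\qquad M_c=\bigoplus_j\mathbb Z\,\mu_jw_j .$$

Then $\mu$ is a chain, and $\rho_c\le\mu_jN_j\le p_c^d\rho_c$.

*The basis.* We seek $\psi_j\in\varphi_j+\sum_{i<j}\mathbb Z\varphi_i$ with $\mu_j\psi_j\in M_c$. This means that, for each $i<j$, the $i$-th $w$-coordinate of $\psi_j$ is divisible by $r_i\cdots r_{j-1}$.

Let $p$ be a prime dividing $r_1\cdots r_{j-1}$, and let $k<j$ be the largest index with $p\mid r_k$. Then $p=p(U_k)$. By Lemma 3, we can add to $\varphi_j$ an integer combination of $\varphi_1,\dots,\varphi_k$ so that its first $k$ coordinates vanish modulo any prescribed power of $p$. No divisibility by $p$ is required of the other coordinates. Chinese remaindering over these primes gives $\psi_j$.

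The vectors $\mu_j\psi_j$ generate a sublattice of $M_c$ of index $\mu_1\cdots\mu_d$ in $\mathbb Z^d$. They are therefore a basis of $M_c$.

*Property 1.* Subtracting from $\psi_j$ an integer multiple of $(\mu_i/\mu_j)\psi_i$, with $i<j$, preserves all of the above. Doing so for $i=j-1,\dots,1$, we arrange that

$$\mu_j\psi_j=\mu_j\varphi_j+\sum_{i<j}x_{ij}\,\mu_i\varphi_i,\qquad|x_{ij}|\le1 .$$

This change of basis and its inverse are bounded. Property 1 follows from (1) and the bounds on $\mu_jN_j$.

*Property 2.* The two norms are equivalent, so $N_j\asymp N'_j$ by (1). We claim that for each $j<d$ there is a positive integer $\gamma_j\lesssim p_c$ with $r_j\mid\gamma_jr'_j$.

If $U_j=U_j'$, then $r_j$ and $r_j'$ are powers of the same prime, and $r_j/r_j'\lesssim p_c$. Take $\gamma_j=\max(1,r_j/r_j')$.

If $U_j\ne U_j'$, some $\varphi'_i$ with $i\le j$ lies outside $U_j$. Then $N_{j+1}\lesssim\|\varphi_i'\|\lesssim N_j$, so $r_j\lesssim p_c$. Take $\gamma_j=r_j$.

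With $\gamma=\gamma_1\cdots\gamma_{d-1}$, we have $\mu_j\mid\gamma\mu_j'$ for all $j$. Both lattices are diagonal in the basis $w$, so $\gamma M_{c'}\subseteq M_c$. □

### 4.3 The Tilt Procedure

The procedure Tilt is the construction in the next proof.

**Lemma 4.** *For each chart $c$ one can compute at most $m+2d$ rational linear forms $W$ on $\mathbb R^m$ such that $\partial W\in M_c$ and $\|\partial W\|\lesssim p_c^d\rho_c$, and such that the cone $Q_c$ on which they are all positive contains the core and is contained in the halo.*

*Proof.* We first show that $U_J=V_J$ for every break $J$. Assume $J<d$. The rows $\mathbf a_{i_1},\dots,\mathbf a_{i_J}$ have norm at most $dL\,\omega_J$, so $N_J\le2^ddL\,\omega_J$. By (2), an integer vector outside $V_J$ has norm at least $2^n\omega_J(dL)^{1-d}\ge4^ddL\,\omega_J$. Thus $\varphi_1,\dots,\varphi_J\in V_J$.

Let $F\le G$ be one of the conditions (3). The form $G$ is a positive multiple of some $s_i$. Put $k=j(i)$, and let $J$ be the first break with $J\ge k$. Since $1/2\le\|\partial\tau_j\|\le\kappa$, inspection of the three families gives

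$$\partial F,\ \partial G\in V_J,\qquad\|\partial F\|\lesssim\|\partial G\| .$$

On the closure of the halo, we have $0\le\tau_j\lesssim\tau_k$ for $j\le J$. The third family also gives $\|\partial G\|\,\tau_k\lesssim G$ there. By Remark 1, there is therefore a constant $\varepsilon>0$ such that every linear combination $E$ of $\tau_1,\dots,\tau_J$ satisfies

$$\|\partial E\|\le\varepsilon\|\partial G\|\quad\Longrightarrow\quad|E|\le G/2\ \text{ on the closure of the halo.}\tag{4}$$

Put $R=\sum_j\|\mu_j\psi_j\|$, and choose a power of two $z$ with $R\le z\varepsilon\|\partial G\|\le4R$. The vector $z\,\partial(2G-F)$ lies in $V_J=U_J$. Round its coordinates in the basis $\mu_1\psi_1,\dots,\mu_J\psi_J$ to integers. This gives $\varphi\in M_c\cap V_J$ at distance at most $R$ from it, and $\|\varphi\|\lesssim R\lesssim p_c^d\rho_c$.

Let $E$ be the combination of $\tau_1,\dots,\tau_J$ with $\partial E=\varphi/z-\partial(2G-F)$, and put

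$$W=z\,(2G-F+E).$$

Then $\partial W=\varphi$, and (4) applies to $E$.

On the core, $W\ge zG/2>0$. So $Q_c$ contains the core.

Now take a point of $Q_c$ in the closure of the halo. By (4), it satisfies $0\le F<5G/2$ for every condition. Every $s_i$ occurs in some $G$, so the point lies in the halo. The intersection of $Q_c$ with the halo is thus open and closed in $Q_c$, and it is not empty. Since $Q_c$ is convex, it is contained in the halo. □

### 4.4 The NestSolve Procedure: Algorithm

**Algorithm 1** NestSolve($\mathbf A$), for $\mathbf A$ as in Notation 1

1. Compute the list $\mathcal C$ of charts, and order it arbitrarily.
2. Run Frames on $\mathcal C$, and Tilt on each chart.
3. **For** each $c\in\mathcal C$, with chain $\mu$ and basis $\psi$:
   - let $\Phi_c$ state that $\mathbf b+\mathbf 1-\mathbf{Ax}$ lies in $Q_c$, and in no $Q_{c'}$ with $c'$ an earlier neighbour of $c$;
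   - rewrite $\Phi_c$ in the variables $y_j=\mu_j\,\psi_j\cdot\mathbf x$;
   - run Eliminate on $\Phi_c$ and $\operatorname{diag}(\mu)\mathbb Z^d$;
   - express the resulting nests in the variables $\mathbf x$.
4. **Return** all these guarded nests.

**Theorem 1.** *Fix $d\ge2$. Given $\mathbf A\in\mathbb Z^{m\times d}$ with entries bounded by $L$, one can compute*

$$O\big(m^{2d(d+2)}(\log L)^{d-1}\big)$$

*guarded nests that decompose the family $\{\mathbf x\in\mathbb Z^d:\mathbf{Ax}\le\mathbf b\}$, $\mathbf b\in\mathbb Z^m$. This takes $m^{O(1)}(\log L)^{d+2}$ bit operations.*

*Proof.* Zero rows go into the guards. To obtain rank $d$, treat separately the $2^d$ systems formed by adding $x_j\ge0$ or $x_j\le-1$ for each $j$. We may thus use Algorithm 1.

*Correctness.* By Lemmas 1 and 4, the union of the cones $Q_c$ is the open positive orthant. By Lemmas 2 and 4, two of them meet only if their charts are neighbours. Hence, for every $\mathbf b$, the formulas $\Phi_c$ partition the integer solutions of $\mathbf{Ax}\le\mathbf b$.

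The map $\mathbf x\mapsto\mathbf y$ is a linear bijection from $\mathbb Z^d$ onto $\operatorname{diag}(\mu)\mathbb Z^d$. The nests of Proposition 1 therefore pull back to nests with integer $\mathbf P$ and $\mathbf q$.

*Number of nests.* The formula $\Phi_c$ has size $O(m^{d+1})$. Each of its inequalities reads $W(\mathbf b+\mathbf 1-\mathbf{Ax})>0$, where $W$ belongs to a neighbour $c'$. With $\gamma$ as in Proposition 2, this is equivalent to

$$\gamma\,\partial W\cdot\mathbf x\le\lceil\gamma\,W(\mathbf b+\mathbf 1)\rceil-1 .$$

The right-hand side is a floor term. Since $\gamma\,\partial W\in M_c$, the left-hand side is an integer combination of $y_1,\dots,y_d$. The two norms are equivalent and $\rho_c\asymp\rho_{c'}$. So its coefficients are $O(p_c^dp_{c'}^d)$, by Lemma 4 and Proposition 2.

By Proposition 1, the chart $c$ thus contributes $O(m^{2d(d+1)})\sum_{c'}p_{c'}^{\,k}$ nests. Here $c'$ runs over the neighbours of $c$, and $k$ depends only on $d$. Each chart occurs in $O(m^d)$ of these sums. Moreover, Lemma 3 gives

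$$\sum_{c\in\mathcal C}p_c^{\,k}\lesssim|\mathcal C|\lesssim m^d(\log L)^{d-1}.$$

The stated bound follows.

*Cost.* Each chart needs one basis reduction, at cost $O(\log^3L)$. Lemma 3 tests $(\log|\mathcal C|)^{O(1)}$ residues per subspace, and $\zeta$ has $O(\log^2|\mathcal C|)$ bits. All numbers therefore have $O(\log L+\log^2m)$ bits. The remaining work consists of $m^{O(1)}$ arithmetic operations, roundings to a power, and extended gcd computations per chart or nest. □

## 5 The Optimal Number of Nests

For a given right-hand side, a triangulation reduces the exponent of $m$.

**Theorem 2.** *Fix $d\ge2$. Let $K\subseteq\mathbb R^d$ be given by $m$ inequalities whose coefficients and right-hand sides are integers bounded by $L$. In $m^{O(1)}(\log L)^{d+2}$ bit operations, one can partition $K\cap\mathbb Z^d$ into*

$$O\big(m^{\lfloor d/2\rfloor}(\log L)^{d-1}\big)$$

*exact loop nests with coefficients of $O(\log L)$ bits.*

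*Proof.* Split into orthants as above, so that the cone $\{(x_0,\mathbf x):x_0\ge0,\ \mathbf{Ax}\le x_0\mathbf b\}$ is pointed. Triangulate it as in Sect. 2. The relative interiors of the $O(m^{\lfloor d/2\rfloor})$ cones partition it.

Each relative interior is described by $d+1$ equations or strict inequalities, with integer coefficients of $O(\log L)$ bits. Its integer points with $x_0=1$ are thus the solutions of at most $2d+2$ weak inequalities of that bit size. Apply Theorem 1 to each of these systems, evaluate the floor terms, and keep the nests whose guards hold. □

The matching lower bound combines the next lemma with integer hulls having many vertices. Such hulls were found by S. Veselov, by I. Bárány, R. Howe and L. Lovász [3], and, with the sharp dependence on $m$, by A. Chirkov [6]; see the survey [21]. We include the averaging argument of Veselov and Chirkov in order to make the range of $m$ and $L$ explicit.

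**Lemma 5.** *An exact nest whose points lie in $K$ contains at most $2^d$ vertices of $\operatorname{conv}(K\cap\mathbb Z^d)$.*

*Proof.* It suffices to show that $t_j\in\{l_j,u_j\}$ for all $j$ at such a vertex. Otherwise take the largest $j$ with $l_j<t_j<u_j$. Change $t_j$ by $\pm1$, keeping each later counter at the same one of its two bounds. By exactness, this gives two distinct points of the nest. Their midpoint is the vertex, a contradiction. □

**Theorem 3.** *For each $d\ge2$ there is a constant $c_d$ with the following property. Whenever $m>d$ and $L\ge m^{c_d}$, there is a polytope $K$ as in Theorem 2 such that every expression of $K\cap\mathbb Z^d$ as a union of exact loop nests uses $\Omega(m^{\lfloor d/2\rfloor}(\log L)^{d-1})$ nests.*

*Proof.* The polar of a cyclic polytope gives a simple polytope $\{\mathbf A_0\mathbf y\le\mathbf 1\}$ with $m$ facets, $\Omega(m^{\lfloor d/2\rfloor})$ vertices and integer coefficients bounded by $m^{O(1)}$. Let $D=m^{O(1)}$ bound the $d\times d$ minors of $\mathbf A_0$. Choose a prime $p$ between $\sqrt L$ and $2\sqrt L$. For $c_d$ large, $p$ is large and exceeds $D^{2d}$. Put $T=2dD^2p$ and $K_0=\{\mathbf A_0\mathbf y\le T\mathbf 1\}$.

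Fix a vertex of $K_0$. Let $B$ be its set of tight rows, $\delta$ the absolute value of their determinant, and $\mathbf s_B(\mathbf y)$ the vector of their slacks at $\mathbf y$. Each half-open axis-parallel cube of side $\delta$ contains $\delta^{d-1}$ of the vectors $\mathbf s_B(\mathbf y)$, $\mathbf y\in\mathbb Z^d$. Call $\mathbf y\in\mathbb Z^d$ a *candidate* if $\mathbf z=\mathbf s_B(\mathbf y)/\delta$ satisfies

$$z_1,\dots,z_d\ge1,\qquad z_1\cdots z_d\le Z:=\frac{p}{2(d+1)^d\,\delta^{d-1}} .$$

Since $Z\gtrsim\sqrt p$, the number of candidates is $\gtrsim\delta^{d-1}Z(\log Z)^{d-1}\gtrsim p(\log p)^{d-1}$.

The slacks of a candidate in $B$ are less than $p/d$. By Cramer's rule, its other slacks are at least $T/D-dDp>p$. So candidates lie in $K_0$, and different vertices have different candidates.

For a candidate $\mathbf y$, consider the integer points $\mathbf y'$ with $0\le\mathbf s_B(\mathbf y')\le d\,\mathbf s_B(\mathbf y)$. There are at most $\delta^{d-1}(d+1)^dZ=p/2$ of them, and they are distinct modulo $p$.

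Let $\Gamma$ be the set of integer zeros modulo $p$ of a uniformly random affine function over $\mathbb F_p$. By pairwise independence, with probability at least $1/(2p)$ the candidate is the only one of these points in $\Gamma$. In that case it is the unique minimizer of $\sum_{i\in B}s_i(\mathbf y')/s_i(\mathbf y)$ over $\mathbf y'\in K_0\cap\Gamma$. It is then a vertex of $\operatorname{conv}(K_0\cap\Gamma)$.

Some non-empty $\Gamma$ therefore gives $\Omega(m^{\lfloor d/2\rfloor}(\log p)^{d-1})$ vertices. Write $\Gamma=\mathbf y^\circ+\mathbf H\mathbb Z^d$ with $\mathbf H$ in Hermite normal form and all entries bounded by $p$. Substituting $\mathbf y=\mathbf y^\circ+\mathbf{Hx}$ yields a polytope $K$ with coefficients at most $m^{O(1)}p\le L$. Lemma 5 concludes the proof. □

Taking $m=d+1$ shows that the exponent $d-1$ in Theorem 1 is optimal as well. We make no such claim for the exponent of $m$ there.

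*Remark 2.* The nests can be used directly for the tasks mentioned in Sect. 1.

1. For bounded $K$, they list each integer point once, with $O(1)$ additions, multiplications and comparisons between consecutive points.
2. The number of points of a bounded exact nest is obtained by $d$ summations of polynomials. Hence $|K\cap\mathbb Z^d|$ is computed in $m^{O(1)}(\log L)^{d+2}$ bit operations, as a sum of cardinalities of disjoint sets. The usual analysis of Barvinok's decomposition gives an exponent of order $d\log d$ for $\log L$.
3. An exact nest is never empty. So the disjunction of the guards in Theorem 1 is equivalent to $\exists\,\mathbf x\in\mathbb Z^d:\mathbf{Ax}\le\mathbf b$. Feasibility criteria of polynomial size in fixed dimension go back to [16, 10]. Here each guard also comes with a parametrization of its share of the solutions.

## Bibliography

[1] C. Ancourt and F. Irigoin. Scanning polyhedra with DO loops. In *Proc. PPoPP*, pages 39–50, 1991.

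[2] C. Ari and R. Hildebrand. Bounded integer quadratic programming through parallelepiped covers and discrete convic optimization. arXiv:2609.17889, 2026.

[3] I. Bárány, R. Howe, and L. Lovász. On integer points in polyhedra: a lower bound. *Combinatorica*, 12(2):135–142, 1992.

[4] A. I. Barvinok. A polynomial time algorithm for counting integral points in polyhedra when the dimension is fixed. *Math. Oper. Res.*, 19(4):769–779, 1994.

[5] L. J. Billera and R. Ehrenborg. Monotonicity of the cd-index for polytopes. *Math. Z.*, 233:421–441, 2000.

[6] A. Yu. Chirkov. On the lower bound for the number of vertices of the convex hull of integer and partially integer points of a polyhedron. *Discrete Analysis and Operations Research*, 3(2):80–89, 1996.

[7] D. Chistikov and C. Haase. The taming of the semi-linear set. In *Proc. ICALP*, 2016.

[8] W. Cook, M. Hartmann, R. Kannan, and C. McDiarmid. On integer points in polyhedra. *Combinatorica*, 12(1):27–37, 1992.

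[9] D. C. Cooper. Theorem proving in arithmetic without multiplication. *Machine Intelligence*, 7:91–99, 1972.

[10] F. Eisenbrand and G. Shmonin. Parametric integer programming in fixed dimension. *Math. Oper. Res.*, 33(4):839–850, 2008.

[11] M. X. Goemans and T. Rothvoss. Polynomiality for bin packing with a constant number of item types. *J. ACM*, 67(6), 2020.

[12] V. Guruswami and S. Kopparty. Explicit subspace designs. *Combinatorica*, 36(2):161–185, 2016.

[13] C. Haase, A. Paffenholz, L. C. Piechnik, and F. Santos. Existence of unimodular triangulations: positive results. *Mem. Amer. Math. Soc.*, 270(1321), 2021.

[14] A. C. Hayes and D. G. Larman. The vertices of the knapsack polytope. *Discrete Appl. Math.*, 6:135–138, 1983.

[15] R.-J. Jing and M. Moreno Maza. Computing the integer points of a polyhedron, I: Algorithm; II: Complexity estimates. In *Proc. CASC*, Springer, 2017.

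[16] R. Kannan. Lattice translates of a polytope and the Frobenius problem. *Combinatorica*, 12(2):161–177, 1992.

[17] A. K. Lenstra, H. W. Lenstra, Jr., and L. Lovász. Factoring polynomials with rational coefficients. *Math. Ann.*, 261:515–534, 1982.

[18] W. Pugh. The Omega test: a fast and practical integer programming algorithm for dependence analysis. In *Proc. Supercomputing*, pages 4–13, 1991.

[19] W. Pugh. Counting solutions to Presburger formulas: how and why. In *Proc. PLDI*, pages 121–134, 1994.

[20] G. Xin and Z. Zhang. Polynomial-time lattice-point counting without Barvinok decomposition. arXiv:2608.11709, 2026.

[21] N. Yu. Zolotykh. On the number of vertices in integer linear programming problems. arXiv:math/0611356.
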